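# THE MINIMAX CONVERGENCE RATE OF FEDERATED LEARNING WITH DIFFERENTIALLY PRIVATE UPLOADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning (FL) with an untrusted server, a common safeguard is to require $(\epsilon,\delta)$-differential privacy (DP) of every uploaded message. For smooth and strongly convex costs, Li, Chang and Chi obtained an $\mathcal O(1/T)$ rate for federated averaging under this requirement, where $T$ counts local updates. We determine the best rate that any algorithm can achieve under the same requirement. After a burn-in, the optimal error passes through four phases: it decays as $1/T$, then as $1/T^2$, then as $1/T$ again, and finally exponentially. The usual Gaussian perturbation can be optimal only in the first phase, and the other three are attained with $\delta=0$. The upper and lower bounds agree up to constants in the number of rounds, the numbers of total and selected clients, the data size, the dimension, $\epsilon$, and polynomially small $\delta$. They match for bounded condition numbers when the dimension is not very small, and for growing condition numbers under explicit further conditions.

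***Index Terms***— Federated learning, Differential privacy, Convergence analysis, Minimax lower bounds

## 1. INTRODUCTION

Federated learning (FL) lets many clients train a model through a parameter server (PS) while their records stay local [2]. Only some clients take part in each round, and their datasets may differ in both size and distribution. Their messages can also reveal individual records, so they are often randomized to satisfy differential privacy (DP) [3].

Li, Chang and Chi [1] studied federated averaging (FedAvg) with each upload made $(\epsilon,\delta)$-DP by Gaussian noise. With $Q$ local steps per round and mini-batch size $b$, their error bound is $\mathcal O(1/T)$, and its privacy term grows as $Q^6b^2$.

Most later work fixes a privacy budget for the whole run. The work [4] adds control variates to private FedAvg. The work [5], which is closest to ours, gives an accelerated noisy gradient method and lower bounds that match up to logarithms. The work [6] treats heterogeneous population risk, and [7] treats M-estimation. The work [8] obtains linear convergence with decaying noise, but to a perturbed solution. When the method of [5] is calibrated per upload, its privacy term is of order $\ln(1/\delta)/T$. To our knowledge, the optimal rate under the requirement of [1] has not been identified in this literature.

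This paper identifies it. Suppose that $N$ clients hold $m$ records each, $K$ clients are selected per round, and the model has $M$ parameters. Let $G$ bound the sample gradients and let $\mu$ be the strong convexity constant. Each client is selected $S=KT/(NQ)$ times on average. Put $\alpha_0=G^2/(\mu Nm^2)$ and $\lambda=\min\{m\epsilon,\ln(1/\delta)\}$, and suppose $\lambda\ge1$. Under the conditions of Corollary 1, the optimal error has the following order, capped at the trivial value $G^2/\mu$.

| Selections per client | Optimal error | Decay |
|---|---|---|
| $S\le M/\lambda$ | $\alpha_0M\lambda/(\epsilon^2S)$ | $1/T$ |
| $M/\lambda\le S\le M$ | $\alpha_0M^2/(\epsilon^2S^2)$ | $1/T^2$ |
| $M\le S\le M/\epsilon^2$ | $\alpha_0M/(\epsilon^2S)$ | $1/T$ |
| $S\ge M/\epsilon^2$ | $\alpha_0\exp(-\Theta(\epsilon^2S/M))$ | exponential |

In this notation the privacy term of the Gaussian method is $\alpha_0M\ln(1/\delta)/(\epsilon^2S)$. We remove the factor $\ln(1/\delta)$ over the second phase, gain an exponential factor in the fourth, and prove that no interactive algorithm improves any of the four rows.

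## 2. FEDERATED LEARNING WITH PRIVATE UPLOADS

### 2.1. Federated Learning Model

Client $k\in[N]$ holds a dataset $\mathcal D_k$ of $n_k$ records. Let $n=\sum_kn_k$, $m=n/N$, $p_k=n_k/n$ and $p=\max_kp_k$. The task is

$$\min_{\boldsymbol w\in\mathbb R^M}F(\boldsymbol w)=\sum_kp_kF_k(\boldsymbol w),\qquad F_k(\boldsymbol w)=\frac1{n_k}\sum_{d\in\mathcal D_k}\ell(\boldsymbol w;d).\tag{1}$$

We write $\boldsymbol w^\star$ for the minimizer and $\Delta(\boldsymbol w)=F(\boldsymbol w)-F(\boldsymbol w^\star)$. The constants $L,\mu,G$, the ratio $\kappa=L/\mu$ and the set $\mathcal W$ are specified in Section 3.1.

There are $R=T/Q$ rounds. In each, a fresh uniformly random set of $K$ clients is selected. A selected client evaluates at most $Qb$ sample gradients and uploads one message, which may be empty. The PS then broadcasts to all clients. Clients may store results between rounds.

Throughout, $C$ and $c$ are large and small positive absolute constants whose values may change. We use

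$$S=\frac{KR}N,\qquad s=\frac{\epsilon^2S}M,\qquad \alpha_0=\frac{G^2}{\mu Nm^2},\qquad \nu=\Big\lceil\frac{\max_kn_k}{Qb}\Big\rceil,\qquad \Lambda=\lceil\log_2(4n\kappa)\rceil,$$

$$\Phi(a)=1+\min\Big\{\frac Ma,\ m\epsilon,\ \ln\frac1\delta\Big\},\qquad V(a)=\frac{M\,\Phi(a)}{Nm^2\epsilon^2a},\tag{2}$$

with $\ln(1/0)=\infty$. The function $V(a)$ decreases, $a^2V(a)$ increases, and $G^2V(S)/\mu=\alpha_0\Phi(S)/s$.

### 2.2. Differential Privacy

The *transcript* consists of the selections, the uploads and the random choices of the PS. Each upload is drawn from a law $P(\cdot\mid h,\mathcal D_k)$ that depends on the past transcript $h$ and on the sender's data.

**Definition 1** *An algorithm is $(\epsilon,\delta)$-DP per upload if every such law satisfies*

$$P(A\mid h,\mathcal D_k)\le e^\epsilon P(A\mid h,\mathcal D_k')+\delta$$

*for all $h$, all events $A$, and all $\mathcal D_k,\mathcal D'_k$ that differ in one record.*

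This is the requirement used in [1]. We take $0<\epsilon<1$ and $0\le\delta\le1/2$.

We use two standard mechanisms [3]. Laplace noise of scale $\Delta_1/\epsilon$ gives $(\epsilon,0)$-DP for a query of $\ell_1$-sensitivity $\Delta_1$. Gaussian noise of variance $2\Delta_2^2\ln(2/\delta)/\epsilon^2$ gives $(\epsilon,\delta)$-DP for a query of $\ell_2$-sensitivity $\Delta_2$.

### 2.3. Proposed Algorithm

The algorithm has three components.

**Private mean estimation.** By Kashin's theorem [9], there are an absolute constant $c_0$ and an $M\times2M$ matrix $\mathbf A$ with $\mathbf A\mathbf A^\top=\mathbf I$ such that every $\boldsymbol v$ equals $\mathbf A\boldsymbol u$ for some $\boldsymbol u$ with $\|\boldsymbol u\|_\infty\le c_0\|\boldsymbol v\|/\sqrt M$. This representation was used for locally private mean estimation in [10].

Suppose each record determines a vector of norm at most a public number $D$, computable from two sample gradients. Let $\boldsymbol v_k$ be the mean of these vectors at client $k$. Let $\boldsymbol u_k$ be the mean of their Kashin coefficients, computed record by record. Then $\mathbf A\boldsymbol u_k=\boldsymbol v_k$. With $D'=c_0D/\sqrt M$, each coordinate of $\boldsymbol u_k$ is bounded by $D'$ and has sensitivity $2D'/n_k$.

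For an integer $a\ge a_0:=2\nu+2\Lambda$, the procedure $\mathrm{Est}(a)$ lasts $\lceil16aN/K\rceil$ rounds. A client computes during its first $a$ selections and uploads during the next $a$. It uses whichever of the following options has the smallest $q$.

1. $q=\lceil2M/a\rceil$. Each upload contains the next $q$ coordinates of $\boldsymbol u_k$ in cyclic order, with Laplace noise of scale $2qD'/(n_k\epsilon)$. The PS averages the reports of each coordinate and applies $\mathbf A$.
2. $q=\lceil n_k\epsilon\rceil$. Each upload contains a public, uniformly random set of $q$ coordinates, with Laplace noise of scale $2qD'/(n_k\epsilon)$. The PS pads with zeros, multiplies by $2M/q$, averages the uploads and applies $\mathbf A$.
3. $q=\ln(2/\delta)$. Each upload is $\boldsymbol v_k$ plus Gaussian noise of variance $8qD^2/(n_k\epsilon)^2$. The PS averages the uploads.

Call the result $\tilde{\boldsymbol v}_k$. Let $\mathbb 1_k$ indicate that client $k$ was selected at least $2a$ times, and let $\pi_a=\mathbb E\mathbb 1_k$. The procedure returns $\hat{\boldsymbol v}_k=\mathbb 1_k\tilde{\boldsymbol v}_k/\pi_a$ and the aggregate $\sum_kp_k\hat{\boldsymbol v}_k$.

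**Quantized refinement.** We first describe this component as if clients could send packets of $B=\Lambda+\lceil\nu\epsilon^2\rceil$ bits without noise. It is a finite-bit method in the style of Katyusha [11] and ADIANA [12, 13], with shrinking quantization ranges as in [14]. Let $\omega=\lceil2M/B\rceil$. There are three codes.

* *Norm code (one packet).* For public points $\boldsymbol x,\boldsymbol y$, the client sends the least number $\rho_k(\boldsymbol x,\boldsymbol y)$ of the form $2^j\mu\|\boldsymbol x-\boldsymbol y\|$, $0\le j\le\lceil\log_2\kappa\rceil$, that is at least $\|\nabla F_k(\boldsymbol x)-\nabla F_k(\boldsymbol y)\|$. By smoothness and strong convexity, this number exists and is at most twice that norm.
* *Unbiased code (one packet; cf. [15]).* Let $\|\boldsymbol v\|\le r$. The PS draws independent $\boldsymbol\xi_i\sim\mathcal N(\mathbf 0,\mathbf I)$ and $t_i$ uniform on $[-1,1]$, for $i\le B$. The client sends $\beta_i=\mathrm{sign}\langle\boldsymbol\xi_i,\boldsymbol v\rangle\,\mathrm{sign}(\|\boldsymbol v\|-rt_i)$. The estimate $r\sqrt{\pi/2}\,B^{-1}\sum_i\beta_i\boldsymbol\xi_i$ has mean $\boldsymbol v$ and variance at most $\omega r^2$.
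* *Rounding code ($3\omega$ packets).* Let $\|\boldsymbol v\|\le r$. Rounding each coordinate to the nearest multiple of $r/(2\sqrt M)$ gives error at most $r/4$. The integer multipliers have absolute sum at most $5M/2$, so a signed unary encoding takes at most $9M/2$ bits.

The public *state* is an anchor $\tilde{\boldsymbol x}$ and pairs $(\boldsymbol h_k,r_k)$ with $\|\boldsymbol h_k-\nabla F_k(\tilde{\boldsymbol x})\|\le r_k$. Set

$$\tau=\frac1{2\omega},\qquad L'=4L+64\omega^2(pL+\mu),\qquad \theta=\sqrt{\mu/L'},\qquad E=\Big\lceil\frac5{\theta\omega}\Big\rceil.$$

A *stage* starts from $\boldsymbol x=\boldsymbol z=\tilde{\boldsymbol x}$ and runs $E$ epochs of $\omega$ iterations. An iteration forms $\boldsymbol y=\theta\boldsymbol z+\tau\tilde{\boldsymbol x}+(1-\theta-\tau)\boldsymbol x$. Each client sends $\rho_k=\rho_k(\boldsymbol y,\tilde{\boldsymbol x})$ and the unbiased code of $\nabla F_k(\boldsymbol y)-\boldsymbol h_k$ with radius $\rho_k+r_k$. The PS adds back $\boldsymbol h_k$, averages with weights $p_k$ to obtain $\boldsymbol g$, and updates

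$$\boldsymbol x^+=\boldsymbol y-\boldsymbol g/L',\qquad \boldsymbol z^+=\boldsymbol z-\boldsymbol g/(\theta L').$$

At the end of an epoch, a uniformly random one of its $\omega$ iterates $\boldsymbol x^+$ becomes the new anchor $\tilde{\boldsymbol x}'$. Each client sends $\rho_k=\rho_k(\tilde{\boldsymbol x}',\tilde{\boldsymbol x})$ and the rounding code of $\nabla F_k(\tilde{\boldsymbol x}')-\boldsymbol h_k$ with radius $\rho_k+r_k$. The decoded vector is added to $\boldsymbol h_k$, and $r_k$ becomes $(\rho_k+r_k)/4$. The stage returns the state reached after a uniformly random epoch.

**Private transmission.** Packets are carried by randomized response, and errors are repaired by rewinding. Rewinding comes from interactive coding [16], and the link between local privacy and noisy communication appears in [17].

Let $R_0=\lceil200BN/(K\epsilon^2)\rceil$. Assign to the $2^B$ packets, and to an extra symbol BACK, codewords in $\{\pm1\}^{R_0}$ at pairwise distance at least $R_0/4$. A greedy choice works, because a Hamming ball of that radius has measure at most $e^{-R_0/8}$. The PS keeps a public stack, each layer of which holds one packet per client. A *step* proceeds as follows.

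* During $R_0$ rounds, each client computes the packet prescribed after the history on the stack, or a default packet if none is prescribed. Its intended symbol is that packet. If it has not finished, or has flagged a layer still on the stack, its intended symbol is BACK instead.
* During $R_0$ further rounds, a client selected in the $t$-th round uploads the $t$-th sign of its codeword, flipped with probability $1/(1+e^\epsilon)$.
* The PS decodes each client by maximum correlation. If any result is BACK, it removes the top layer, if there is one. Otherwise it pushes the decoded packets. A client flags a new layer if its entry differs from its intended symbol.

---

**Algorithm 1** FL with private uploads

1. **Input:** $\boldsymbol w_0\in\mathcal W$. Set $I_0=\lceil C\sqrt\kappa\rceil$ and $j_0=\lceil\ln(n^2(1+S))\rceil$.
2. For $j=j_0-1,\dots,0$, run $I_0$ iterations of the accelerated method AC-SA [18] on $\mathcal W$ from the current point. Obtain its gradients from $\mathrm{Est}(a_0+\lfloor c2^{-j}S/\sqrt\kappa\rfloor)$ with $D=G$. Call the final point $\tilde{\boldsymbol x}$.
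3. *(Only for Theorem 1(b); an anchored step as in [19].)* Obtain an estimate $\tilde{\boldsymbol g}$ of $\nabla F(\tilde{\boldsymbol x})$ from $\mathrm{Est}(a_0+\lfloor cS\rfloor)$. Starting at $\boldsymbol w=\tilde{\boldsymbol x}$, repeat $I_1=\lceil2\kappa\ln(2\kappa^2)\rceil$ times the update $\boldsymbol w\leftarrow\Pi_{\mathcal W}(\boldsymbol w-(\tilde{\boldsymbol g}+\hat{\boldsymbol d})/L)$. Here $\hat{\boldsymbol d}$ estimates $\nabla F(\boldsymbol w)-\nabla F(\tilde{\boldsymbol x})$ by $\mathrm{Est}(a_0+\lfloor cS/I_1\rfloor)$ with $D=L\|\boldsymbol w-\tilde{\boldsymbol x}\|$. Finally set $\tilde{\boldsymbol x}\leftarrow\boldsymbol w$.
4. Set $J=\lfloor\epsilon^2S/(5000B)\rfloor$ and $I=\lfloor\theta J/36\rfloor$. If $I=0$, output $\tilde{\boldsymbol x}$.
5. Estimate each $\nabla F_k(\tilde{\boldsymbol x})$ by $\mathrm{Est}(a_0+\lfloor cS\rfloor)$. Project the estimates onto the ball of radius $G$ to obtain $\boldsymbol h_k$.
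6. Use $6J$ steps of private transmission to run the following protocol of $2J$ packets. With the first $J$ packets, each client sends the least $r_k\in\{2G\cdot2^{-j}:0\le j\le BJ\}$ with $r_k\ge\|\boldsymbol h_k-\nabla F_k(\tilde{\boldsymbol x})\|$. The remaining packets carry $I$ stages of quantized refinement.
7. Output the final anchor if it is defined and lies within $2G/\mu$ of $\boldsymbol w_0$. Otherwise output $\boldsymbol w_0$.

---

## 3. CONVERGENCE ANALYSIS

### 3.1. Assumptions

**Assumption 1** *Every $F_k$ is $L$-smooth on $\mathbb R^M$.*

**Assumption 2** *Every $F_k$ is $\mu$-strongly convex on $\mathbb R^M$.*

**Assumption 3** *A known closed convex set $\mathcal W$ contains $\boldsymbol w^\star$, and $\|\nabla\ell(\boldsymbol w;d)\|\le G$ for all $\boldsymbol w\in\mathcal W$ and all possible records $d$.*

Assumptions 1 and 2 are those of [1]. The gradient bound in [1] is imposed along the iterates. We impose it on a set, since it cannot hold on all of $\mathbb R^M$ under Assumption 2. No separate bound on variance or heterogeneity is needed. The next assumption is used only in Theorem 1(b).

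**Assumption 4** *Every sample gradient $\nabla\ell(\cdot;d)$ is $L$-Lipschitz on $\mathcal W$.*

We now analyze the three components under Assumptions 1–3.

**Lemma 1** *$\mathrm{Est}(a)$ is $(\epsilon,\delta)$-DP per upload, $\mathbb E\hat{\boldsymbol v}_k=\boldsymbol v_k$, and*

$$\mathbb E\Big\|\sum_kp_k(\hat{\boldsymbol v}_k-\boldsymbol v_k)\Big\|^2+\sum_kp_k^2\,\mathbb E\|\hat{\boldsymbol v}_k-\boldsymbol v_k\|^2\le CD^2V(a).$$

*Proof:* Privacy follows from the two mechanisms of Section 2.2, and each option is unbiased.

A Laplace report has noise variance $\sigma^2=8q^2D'^2/(n_k\epsilon)^2$. In option 1, each coordinate is reported at least $\lfloor aq/(2M)\rfloor\ge aq/(4M)$ times, so the total variance is at most $8M^2\sigma^2/(aq)$. In option 2, it is at most $4M^2(D'^2+\sigma^2)/(aq)$, and $D'^2\le\sigma^2$. Hence, in these options and directly in option 3,

$$\mathbb E\|\tilde{\boldsymbol v}_k-\boldsymbol v_k\|^2\le\frac{CD^2Mq}{a\,n_k^2\epsilon^2}.$$

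The chosen $q$ is at most $2(1+\min\{M/a,n_k\epsilon,\ln(1/\delta)\})$, which is concave in $n_k$. Therefore $\sum_kp_k^2\mathbb E\|\tilde{\boldsymbol v}_k-\boldsymbol v_k\|^2\le CD^2V(a)$.

Write

$$\hat{\boldsymbol v}_k-\boldsymbol v_k=\frac{\mathbb 1_k}{\pi_a}(\tilde{\boldsymbol v}_k-\boldsymbol v_k)+\Big(\frac{\mathbb 1_k}{\pi_a}-1\Big)\boldsymbol v_k.$$

Given the selections, the first terms are centered and independent across clients. The Chernoff bound gives $1-\pi_a\le e^{-2a}$, so each second term has second moment at most $2D^2e^{-2a}\le2D^2/(n^2a)\le2D^2V(a)$. By Jensen's inequality, the same holds for their weighted average. ■

**Lemma 2** *Let $H=\sum_kp_k^2r_k^2$, $\gamma=8\omega^2/L'$ and $\Psi=\Delta(\tilde{\boldsymbol x})+\gamma H$. A noiseless stage reduces $\mathbb E\Psi$ by at least half. It uses at most $36/\theta\le CM\chi/B$ packets per client, where*

$$\chi=1+\sqrt{\kappa p}+\sqrt\kappa\,B/M.\tag{3}$$

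*Proof:* Let $P(\boldsymbol y)=\sum_kp_k\|\nabla F_k(\boldsymbol y)-\nabla F_k(\tilde{\boldsymbol x})\|^2$ and $Z=\frac\mu2\|\boldsymbol z-\boldsymbol w^\star\|^2$. Condition on the start of an iteration. Then $\mathbb E\boldsymbol g=\nabla F(\boldsymbol y)$. Since the codes are independent across clients, the variance $\sigma^2$ of $\boldsymbol g$ satisfies

$$\frac{\sigma^2}{L'}\le\frac{8\omega pP(\boldsymbol y)+2\omega H}{L'}\le\frac{\tau P(\boldsymbol y)}{4L}+\frac{\tau\gamma H}2.\tag{4}$$

Smoothness, $L'\ge4L$ and $\mu=\theta^2L'$ give

$$\mathbb E\Delta(\boldsymbol x^+)\le\Delta(\boldsymbol y)-\frac{\mathbb E\|\boldsymbol g\|^2-\sigma^2}{L'}+\frac{\mathbb E\|\boldsymbol g\|^2}{8L'},\qquad \mathbb EZ^+=Z+\theta\langle\nabla F(\boldsymbol y),\boldsymbol w^\star-\boldsymbol z\rangle+\frac{\mathbb E\|\boldsymbol g\|^2}{2L'}.$$

By the definition of $\boldsymbol y$,

$$\theta(\boldsymbol w^\star-\boldsymbol z)=\theta(\boldsymbol w^\star-\boldsymbol y)+\tau(\tilde{\boldsymbol x}-\boldsymbol y)+(1-\theta-\tau)(\boldsymbol x-\boldsymbol y).$$

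Apply convexity to the first and third terms. For the second, smoothness and convexity of the $F_k$ give $\langle\nabla F(\boldsymbol y),\tilde{\boldsymbol x}-\boldsymbol y\rangle\le F(\tilde{\boldsymbol x})-F(\boldsymbol y)-P(\boldsymbol y)/(2L)$. Thus

$$\mathbb E[\Delta(\boldsymbol x^+)+Z^+]\le\tau\Delta(\tilde{\boldsymbol x})+(1-\theta-\tau)\Delta(\boldsymbol x)+Z-\frac{\tau P(\boldsymbol y)}{2L}+\frac{\sigma^2}{L'}-L\,\mathbb E\|\boldsymbol x^+-\boldsymbol y\|^2.$$

Using (4) and $P(\boldsymbol x^+)\le2P(\boldsymbol y)+2L^2\|\boldsymbol x^+-\boldsymbol y\|^2$, we obtain

$$\mathbb E\Big[\Delta(\boldsymbol x^+)+Z^++\frac{\tau P(\boldsymbol x^+)}{8L}\Big]\le\tau\Delta(\tilde{\boldsymbol x})+(1-\theta-\tau)\Delta(\boldsymbol x)+Z+\frac{\tau\gamma H}2.\tag{5}$$

At the end of an epoch the new value of $H$ is $H'\le H/8+pP(\tilde{\boldsymbol x}')/2$, and $\gamma p\le1/(8L)$. So over one epoch, the $P$-terms in (5) sum to

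$$\frac{\mathbb EP(\tilde{\boldsymbol x}')}{16L}\ge\gamma\,\mathbb E[H'-H/8].$$

Let $\Delta_j$ and $H_j$ be the expectations of $\Delta(\tilde{\boldsymbol x})$ and $H$ after epoch $j$. The values $\mathbb E\Delta(\boldsymbol x^+)$ in epoch $j$ sum to $\omega\Delta_j$, and initially $Z\le\Delta(\tilde{\boldsymbol x})$. Summing (5) over the stage yields

$$\Big(\theta\omega+\frac12\Big)\sum_{j=1}^E\Delta_j+\gamma\sum_{j=1}^EH_j\le2\Delta_0+\frac12\sum_{j=0}^{E-1}\Delta_j+\frac{3\gamma}8\sum_{j=0}^{E-1}H_j.$$

Since $\theta\omega\le1/8$, this implies $\theta\omega\sum_{j=1}^E(\Delta_j+\gamma H_j)\le\frac52(\Delta_0+\gamma H_0)$. The choice of $E$ gives the halving.

The number of packets is $E(5\omega+1)\le36/\theta$. Finally, $1/\theta\le2\sqrt\kappa+8\omega(1+\sqrt{\kappa p})$ and $\omega\le1+2M/B$. ■

**Lemma 3** *Private transmission is $(\epsilon,0)$-DP per upload. Consider a noiseless protocol with $J'$ packets per client, each computable from two full local gradients, whose public randomness is drawn in advance. After $3J'$ steps, the lowest $J'$ layers equal its transcript with probability at least $1-e^{-BJ'}$.*

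*Proof:* Every nonempty upload is a randomized response, which proves privacy.

Call a step *good* if every client is selected at least $2\nu$ times in its first half and every symbol is decoded correctly. A client expects at least $200B/\epsilon^2\ge200\nu$ selections in the first half. It therefore receives too few with probability at most $e^{-25B}$.

In a round of the second half, let $Y$ be the received sign times the true sign, with $Y=0$ if the client is not selected. Then

$$\mathbb Ee^{-\epsilon Y/2}=1-\frac KN\big(1-\mathrm{sech}(\epsilon/2)\big)\le\exp\Big(-\frac{K\epsilon^2}{10N}\Big).$$

A wrong codeword ties or wins only if the sum of $Y$ over the positions where it differs is nonpositive. There are at least $R_0/4$ such positions, so this has probability at most $e^{-5B}$. Given the past, a step is thus bad with probability at most $2Ne^{-4B}\le e^{-B}/8$. By a union bound, more than $J'$ steps are bad with probability at most $2^{3J'}(e^{-B}/8)^{J'}=e^{-BJ'}$.

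Call a layer *sound* if neither it nor any lower layer is flagged. By induction, the sound layers agree with the noiseless transcript. Consider the number of sound layers minus the number of other layers. A good step raises it by one: it pushes a sound layer if nothing is flagged, and otherwise removes an unsound layer. A bad step lowers it by at most one. With at most $J'$ bad steps, it ends at $J'$ or more. ■

### 3.2. Convergence Result

**Theorem 1** *Let Assumptions 1–3 hold, with arbitrary $n_k$, $K$, $Q$ and $b$. In each case below, Algorithm 1 is $(\epsilon,\delta)$-DP per upload and uses at most $R=T/Q$ rounds.*

*(a) If $S\ge C\sqrt\kappa\,\Lambda(\nu+\Lambda)$, its output satisfies*

$$\mathbb E\Delta(\hat{\boldsymbol w})\le C\alpha_0\,\frac{\Phi(S/\sqrt\kappa)}s\,e^{-cs/\chi}.\tag{6}$$

*(b) If Assumption 4 also holds, $S\ge C\kappa\Lambda(\nu+\Lambda)$ and $V(S)\le c\kappa^{-6}$, then (6) holds with $\Phi(S)$ in place of $\Phi(S/\sqrt\kappa)$.*

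*Proof:* Privacy follows from Lemmas 1 and 3.

*Rounds.* Line 2 takes at most $17I_0(N/K)(j_0a_0+2cS/\sqrt\kappa)$ rounds. We have $j_0=\mathcal O(\Lambda+\ln(1+S))$, and $\ln(\sqrt\kappa a_0)=\mathcal O(\Lambda)$ because $\nu\le n$. The condition on $S$ therefore makes this at most $R/8$ for small $c$. In the same way, line 3 takes at most $R/4$ rounds and line 5 at most $R/8$. Line 6 takes $12JR_0\le R/2$ rounds.

*Line 2.* We use the following result of Ghadimi and Lan [18]. Let the objective be $L$-smooth and $\mu$-strongly convex on $\mathcal W$, with unbiased gradient estimates of variance at most $\sigma^2$. Then $I_0$ iterations of AC-SA started at $\boldsymbol w$ query only points of $\mathcal W$ and return a point of $\mathcal W$ whose expected error is

$$\mathcal O\Big(\frac{L\|\boldsymbol w-\boldsymbol w^\star\|^2}{I_0^2}+\frac{\sigma^2}{\mu I_0}\Big).$$

For our $I_0$, the first term is at most $\Delta(\boldsymbol w)/8$. In run $j$, Lemma 1 and the monotonicity stated after (2) give $\sigma^2\le C4^jG^2V(S/\sqrt\kappa)$. Since $\Delta(\boldsymbol w_0)\le G^2/(2\mu)$,

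$$\mathbb E\Delta(\tilde{\boldsymbol x})\le8^{-j_0}\frac{G^2}{2\mu}+\frac{CG^2V(S/\sqrt\kappa)}{\mu\sqrt\kappa}\sum_{j\ge0}\frac{4^j}{8^j}\le C\alpha_0\frac{\Phi(S/\sqrt\kappa)}s.\tag{7}$$

*Line 3, in case (b).* Condition on $\tilde{\boldsymbol x}$ and on $\boldsymbol\zeta=\tilde{\boldsymbol g}-\nabla F(\tilde{\boldsymbol x})$. Let $\tilde{\boldsymbol w}$ minimize $F+\langle\boldsymbol\zeta,\cdot\rangle$ on $\mathcal W$. Strong convexity gives $\Delta(\tilde{\boldsymbol w})\le\|\boldsymbol\zeta\|^2/(2\mu)$.

By Lemma 1, $\hat{\boldsymbol d}$ has variance at most $\eta L^2\|\boldsymbol w-\tilde{\boldsymbol x}\|^2$, where $\eta=CI_1^2V(S)\le1/(8\kappa^3)$. The noiseless projected update fixes $\tilde{\boldsymbol w}$, and the gradient step contracts distances by $1-1/\kappa$. Hence $d_t=\mathbb E\|\boldsymbol w_t-\tilde{\boldsymbol w}\|^2$ satisfies

$$d_{t+1}\le(1-1/\kappa)d_t+2\eta(d_t+d_0).$$

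It follows that $d_{I_1}\le(e^{-I_1/(2\kappa)}+4\kappa\eta)d_0\le d_0/\kappa^2$.

Strong convexity gives $d_0\le4(\Delta(\tilde{\boldsymbol x})+\Delta(\tilde{\boldsymbol w}))/\mu$, and smoothness gives $\Delta(\boldsymbol w)\le2\Delta(\tilde{\boldsymbol w})+L\|\boldsymbol w-\tilde{\boldsymbol w}\|^2$. After removing the conditioning, the error following line 3 is at most

$$\frac{3\,\mathbb E\|\boldsymbol\zeta\|^2}\mu+\frac{4\,\mathbb E\Delta(\tilde{\boldsymbol x})}\kappa\le C\alpha_0\frac{\Phi(S)}s.$$

Here we used Lemma 1, (7) and $\Phi(S/\sqrt\kappa)\le\sqrt\kappa\,\Phi(S)$.

*Lines 4–7.* Let $\alpha_1=\alpha_0\Phi(S/\sqrt\kappa)/s$ in case (a), and $\alpha_1=\alpha_0\Phi(S)/s$ in case (b). We have shown $\mathbb E\Delta(\tilde{\boldsymbol x})\le C\alpha_1$. If $I=0$, then $s\le C\chi$ by Lemma 2, and the claim follows.

Otherwise $I\ge cs/\chi$, $J\ge72$ and $BJ\ge cMs$. The initial radii satisfy $r_k\le2\|\boldsymbol h_k-\nabla F_k(\tilde{\boldsymbol x})\|+2G\cdot2^{-BJ}$. Since $\gamma\le1/(8\mu)$, Lemma 1 gives

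$$\mathbb E\Psi\le C\alpha_1+G^2e^{-BJ}/\mu.$$

By Lemma 2, the noiseless protocol ends with expected error at most $2^{-I}$ times this value.

Line 7 never increases the error, because a point farther than $2G/\mu$ from $\boldsymbol w_0$ has a larger cost than $\boldsymbol w_0$. It also ensures $\Delta(\hat{\boldsymbol w})\le9\kappa G^2/(2\mu)$ when transmission fails. Lemma 3 now gives

$$\mathbb E\Delta(\hat{\boldsymbol w})\le C2^{-I}\alpha_1+C\kappa G^2e^{-BJ}/\mu.$$

Finally, $e^{-BJ/2}\le1/(\kappa n^2)$, and also $e^{-BJ/2}\le Ce^{-cs}/s$. The last term is therefore at most $C\alpha_0e^{-cs}/s$. ■

### 3.3. Matching Lower Bound

In this subsection $n_k=m$ for all $k$, and $\delta\le(\epsilon/2M)^2$. Local computation and message lengths are unrestricted. The proof builds on the fingerprinting identity [20], the repetition of records in [21], a client-by-client decomposition in the spirit of [22], and a truncation of approximately private channels related to [23].

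Take $\ell(\boldsymbol w;\boldsymbol v)=\frac\mu2\|\boldsymbol w-\frac G{2\mu}\boldsymbol v\|^2$ with records $\|\boldsymbol v\|\le1$. Let $\mathcal W$ be the ball of radius $G/(2\mu)$. Assumptions 1–4 hold for every $L\ge\mu$.

Fix the selections and the random choices of the PS, which are independent of the data. Let $Y$ be the transcript, and let $S_k$ be the number of uploads of client $k$. Since $\sum_kS_k=NS$, at least half the clients have $S_k\le2S$.

Write $\mathrm{mmse}(X)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$. Under any prior on the records,

$$\mathbb E\Delta(\hat{\boldsymbol w})\ge\frac{G^2}{8\mu n^2}\,\mathrm{mmse}(\text{sum of all records}).\tag{8}$$

If the clients' datasets are independent, they remain independent given any initial part of $Y$, because an upload changes only its sender's factor in the posterior. In that case the mmse in (8) is the sum of the mmse's of the clients' sums.

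**Lemma 4** *Let laws $(P_x)$ satisfy $P_x(A)\le e^{\epsilon'}P_{x'}(A)+\delta'$ for all $x,x',A$, with $\delta'\le1/2$. Fix $x_0$. Then $P_x=(1-\delta')P_x'+\delta'P_x''$ for laws $P'_x,P''_x$ with $\mathrm{KL}(P_x'\|P_{x_0})\le\iota_0$. One may take $\iota_0=\epsilon'+\ln2$, and $\iota_0=16\epsilon'^2+8\delta'$ if $\epsilon'\le1$. If a random input takes at most $2^M$ values, its mutual information with the output is at most $\iota_0+\delta'M$.*

*Proof:* Let $\varphi$ be the minimum of $e^{\epsilon'}$ and the density of the absolutely continuous part of $P_x$ with respect to $P_{x_0}$. Take expectations under $P_{x_0}$. The hypothesis, used in both directions, gives

$$z:=\mathbb E\varphi\ge1-\delta',\qquad\mathbb E(e^{-\epsilon'}-\varphi)_+\le\delta'.$$

Let $P_x'$ have density $\varphi/z\le2e^{\epsilon'}$. Then $P_x\ge(1-\delta')P_x'$, which gives the decomposition and the first value of $\iota_0$.

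If $\epsilon'\le1$, then $(\varphi-1)^2\le4\epsilon'^2+2(e^{-\epsilon'}-\varphi)_+$ pointwise. Hence $\mathrm{KL}(P_x'\|P_{x_0})\le\mathrm{Var}(\varphi)/z^2\le16\epsilon'^2+8\delta'$.

For the last claim, reveal which mixture component was used. That choice is independent of the input. The first component carries at most $\iota_0$ nats and the second at most $M\ln2$. ■

**Lemma 5** *Let $1\le g\le m$ be an integer. Suppose that, given the past transcript and all other records, an upload carries at most $\iota$ nats about any block of $g$ records that takes at most $2^M$ values. If $\sigma:=S\iota/M\le1/144$, then under a prior depending only on $g$, $\sigma$ and the problem sizes,*

$$\mathrm{mmse}(\text{sum of all records})\ge\min\Big\{\frac{n^2}{24},\ \frac{Ng^2}{288\,\sigma}\Big\}.$$

*Proof:* Give each client $m'=\lfloor m/g\rfloor\ge m/(2g)$ blocks, and set its remaining records to zero. Block $i$ consists of $g$ copies of $X_i/\sqrt M$, with $X_i\in\{\pm1\}^M$. Given a parameter $\vartheta$ uniform on $[-1,1]^M$, the $X_i$ are independent, with independent coordinates and mean $\vartheta$. The parameter will be either shared by all clients or drawn separately for each.

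We need two facts. First, let block $i$ belong to client $k$. Let $\mathcal F_i$ be generated by $Y$, the parameters and all other blocks. By the chain rule, the conditional information between $X_i$ and $Y$ is at most $S_k\iota$. Pinsker's inequality in each coordinate, and superadditivity of divergence from a product law, give

$$\mathbb E\big\|\mathbb E[X_i-\vartheta\mid\mathcal F_i]\big\|^2\le2S_k\iota.\tag{9}$$

Second, let $\Sigma$ be the sum of all the $t$ vectors $X_i$ that share a parameter $\vartheta$. Put $\hat\Sigma=\mathbb E[\Sigma\mid Y]$ and $u=\mathrm{mmse}(\Sigma)/M$. The conditional mean of $\vartheta$ given the data and $Y$ is $\Sigma/(t+2)$, and $\mathbb E\|\Sigma\|^2=Mt(t+2)/3$. Hence

$$\frac1M\mathbb E\langle\hat\Sigma,\Sigma-t\vartheta\rangle=\frac{2\,\mathbb E\|\hat\Sigma\|^2}{M(t+2)}=\frac{2t}3-\frac{2u}{t+2}\ \ge\ \frac t3\qquad\text{if }u\le\frac{t^2}6.\tag{10}$$

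*Case $m'\sigma\le1/12$.* Use one shared parameter, so $t=Nm'$. Let $\Sigma_k$ be the part of $\Sigma$ held by client $k$. Put $U_k=\mathbb E[\Sigma_k-m'\vartheta\mid Y,\vartheta]$ and $U=\sum_kU_k$. By (9), Jensen's inequality and the triangle inequality, $\mathbb E\|U_k\|^2\le2m'^2S_k\iota$.

Reveal $\vartheta$ and then the uploads one at a time. Then $U_k$ is the final value of a martingale that starts at zero and moves only at uploads of client $k$. Increments at different times are orthogonal, so the $U_k$ are orthogonal. Thus $\mathbb E\|U\|^2\le MA$, where $A=2Nm'^2\sigma\le t/6$. Moreover,

$$\mathbb E\langle\hat\Sigma,\Sigma-t\vartheta\rangle=\mathbb E\langle\hat\Sigma-t\vartheta,U\rangle=\mathbb E\langle\hat\Sigma-\Sigma,U\rangle+\mathbb E\|U\|^2\le M\big(\sqrt{uA}+A\big).$$

With (10), this gives $u\ge\min\{t^2/6,\ N/(72\sigma)\}$. The mmse of the sum of records is $g^2u$, and $gt\ge n/2$.

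*Case $m'\sigma>1/12$.* Use independent parameters. Apply (10) with $t=m'$ to a client with $S_k\le2S$. The vector $\hat\Sigma-\Sigma+X_i$ is $\mathcal F_i$-measurable and has $L^2$ norm at most $\sqrt M(\sqrt u+1)$. Also, $\Sigma-X_i$ is uncorrelated with $X_i-\vartheta$. By (9),

$$\mathbb E\langle\hat\Sigma,X_i-\vartheta\rangle\le2M(\sqrt u+1)\sqrt\sigma.$$

If $u\le m'^2/6$, summing over $i$ and using (10) gives $\sqrt u+1\ge1/(6\sqrt\sigma)\ge2$, so $u\ge1/(144\sigma)$. Otherwise $u>m'/6>1/(72\sigma)$. Adding $g^2u$ over at least $N/2$ such clients completes the proof. ■

**Theorem 2** *Let $n_k=m$ and $\delta\le(\epsilon/2M)^2$. For every $R\ge1$ and every $R$-round algorithm that is $(\epsilon,\delta)$-DP per upload, some instance satisfying Assumptions 1–4 has*

$$\mathbb E\Delta(\hat{\boldsymbol w})\ge c\min\Big\{\frac{G^2}\mu,\ \alpha_0\frac{\Phi(S)}s\,e^{-73s}\Big\}.\tag{11}$$

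*Proof:* Let $\phi=\Phi(S)-1$. We distinguish three cases. In each, the prior does not depend on the selections or on the PS's randomness, so the bound survives averaging over them.

*Case $\phi\ge864$.* Take $g=\lfloor\phi/(432\epsilon)\rfloor$. Then $g\le m$ and $1\le\phi/864\le g\epsilon\le\phi/432$. Changing the records of a block one at a time shows that an upload satisfies the hypothesis of Lemma 4 with

$$\epsilon'=g\epsilon,\qquad\delta'=\delta e^{g\epsilon}/\epsilon\le\sqrt\delta/\epsilon\le1/(2M).$$

We may therefore take $\iota=3g\epsilon$ in Lemma 5. Since $\phi\le M/S$, we have $\sigma\le1/144$. Also $g^2/\sigma=g\epsilon/(3s)\ge c\,\Phi(S)/s$. Now (8) gives (11).

*Case $\phi<864$ and $s\le1/2736$.* Take $g=1$. Lemma 4 permits $\iota=19\epsilon^2$, so $\sigma=19s\le1/144$. Since $\Phi(S)$ is bounded, Lemma 5 and (8) give (11).

*Case $\phi<864$ and $s>1/2736$.* Give each client one independent record $\boldsymbol v_k$ uniform on $[-M^{-1/2},M^{-1/2}]^M$, and set its other records to zero. Fix $k$ with $S_k\le2S$.

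Modify the algorithm by replacing each upload law of client $k$ with its component $P'_x$ from Lemma 4. The original joint law of the data and $Y$ is at least $(1-\delta)^{S_k}\ge e^{-s}$ times the modified law. Under the modified law, the chain rule gives $\mathrm I(\boldsymbol v_k;Y)\le18\epsilon^2S_k\le36Ms$.

The differential entropy of $\boldsymbol v_k$ is $M\ln(2/\sqrt M)$, and the Gaussian law maximizes entropy for a given second moment. So under the modified law, every estimator of $\boldsymbol v_k$ has mean squared error at least

$$\frac2{\pi e}\exp\Big(-\frac{2\,\mathrm I(\boldsymbol v_k;Y)}M\Big)\ge\frac15e^{-72s}.$$

Under the original law, therefore, $\mathrm{mmse}(\boldsymbol v_k)\ge e^{-73s}/5$. Add this over at least $N/2$ clients and apply (8). Since $\Phi(S)/s$ is bounded in this case, (11) follows. ■

The output $\boldsymbol w_0$ always has error at most $G^2/(2\mu)$. The two theorems thus combine as follows.

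**Corollary 1** *Let $n_k=m$, $\delta\le(\epsilon/2M)^2$, $\kappa=\mathcal O(N)$ and $\sqrt\kappa B=\mathcal O(M)$. Suppose either that $\kappa=\mathcal O(1)$ and Theorem 1(a) applies, or that Theorem 1(b) applies. Then the minimax expected error among algorithms that are $(\epsilon,\delta)$-DP per upload is of order*

$$\frac{G^2}\mu\min\left\{1,\ \frac{M\big(1+\min\{\frac{NM}{KR},\,m\epsilon,\,\ln\frac1\delta\}\big)}{KR\,m^2\epsilon^2}\,\exp\Big(-\Theta\Big(\frac{KR\,\epsilon^2}{NM}\Big)\Big)\right\}.\tag{12}$$

**Remark 1** The conditions $\kappa=\mathcal O(N)$ and $\sqrt\kappa B=\mathcal O(M)$ serve only to make $\chi$ bounded. They are unnecessary in the first three phases, where $s\le1$. The second phase arises because the information that an upload carries about a large block grows as $g\epsilon$ rather than $(g\epsilon)^2$. The three terms in the minimum in (2) are the three limits on the block size: the block must stay hidden after $S$ uploads, it must fit in one dataset, and its group privacy parameter $\delta'$ must remain small.

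## 4. DISCUSSION

We report no experiments. The following comparisons are consequences of the theorems.

**Impact of $\delta$:** Once $S\ge M/\ln(1/\delta)$, expression (12) is the same as for $\delta=0$. From that point on, allowing a polynomially small positive $\delta$ does not change the optimal rate.

**Impact of $K$:** The optimal error depends on $K$ and $R$ only through $KR$. After the burn-in, client sampling and heterogeneity leave no separate $1/T$ term, in contrast to the bound of [1].

**Impact of $Q$ and $b$:** For a fixed number of rounds, these parameters enter Theorem 1 only through $\nu$, so increasing them never worsens the bound. Theorem 2 allows unlimited local computation. The penalty for large $Q$ and $b$ in [1] is therefore not imposed by privacy. Algorithm 1 is not FedAvg, however: it accumulates gradients instead of taking local steps, keeps client state, and knows the horizon.

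**Impact of $\kappa$:** Suppose $\chi$ is bounded and only Assumptions 1–3 hold. Then the factors multiplying the exponentials in (6) and (11) can differ in order only for $M/\lambda<S<\sqrt\kappa M$, and by at most $\min\{\sqrt\kappa,1+\lambda\}$. We do not settle this window, the necessity of $\chi$ when it is large, or the optimal error during the burn-in.

**Accumulated privacy loss:** As in [1], the guarantee concerns each upload, and losses compose over a run. The exponential phase starts when $\epsilon^2S$ is of order $M$, where the composed guarantee is weak. Our results are therefore consistent with the lower bounds of [5], which fix a budget for the whole run.

## 5. CONCLUSIONS

We have replaced the $\mathcal O(1/T)$ bound for FL with private uploads by a four-phase rate that ends in linear convergence. The upper bound allows partial participation, unbalanced and heterogeneous data, and any local computation budget. A lower bound for all interactive algorithms shows that, under the conditions of Corollary 1, every phase and every transition is optimal up to constants, including the dependence on $\delta$.

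## 6. REFERENCES

[1] Y. Li, T.-H. Chang, and C.-Y. Chi, "Secure federated averaging algorithm with differential privacy," in *Proc. IEEE MLSP*, 2020.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[4] M. Noble, A. Bellet, and A. Dieuleveut, "Differentially private federated learning on heterogeneous data," in *Proc. AISTATS*, 2022.

[5] A. Lowy and M. Razaviyayn, "Private federated learning without a trusted server: Optimal algorithms for convex losses," arXiv:2106.09779.

[6] C. Gao, A. Lowy, X. Zhou, and S. J. Wright, "Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses," arXiv:2407.09690.

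[7] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656.

[8] A. Xie, X. Yi, X. Wang, M. Cao, and X. Ren, "Compressed differentially private distributed optimization with linear convergence," arXiv:2304.01779.

[9] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[10] W.-N. Chen, P. Kairouz, and A. Özgür, "Breaking the communication-privacy-accuracy trilemma," in *Proc. NeurIPS*, 2020.

[11] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," in *Proc. STOC*, 2017.

[12] Z. Li, D. Kovalev, X. Qian, and P. Richtárik, "Acceleration for compressed gradient descent in distributed and federated optimization," in *Proc. ICML*, 2020.

[13] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" arXiv:2305.16297.

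[14] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163.

[15] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," arXiv:1604.02390.

[16] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[17] M. Joseph, J. Mao, and A. Roth, "Exponential separations in local differential privacy," in *Proc. SODA*, 2020.

[18] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework," *SIAM J. Optim.*, vol. 22, 2012.

[19] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NIPS*, 2013.

[20] M. Bun, T. Steinke, and J. Ullman, "Make up your mind: The price of online queries in differential privacy," in *Proc. SODA*, 2017.

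[21] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, vol. 7, 2016.

[22] T. T. Cai, A. Chakraborty, and L. Vuursteen, "Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints," preprint, 2024.

[23] M. Bun, J. Nelson, and U. Stemmer, "Heavy hitters and the structure of local privacy," in *Proc. PODS*, 2018.
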